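\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\ccone}{\mathop{\overline{\mathrm{cone}}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}^{\ast}}
\newcommand{\RP}{(\mathrm{RP}_{\xb})}
\newcommand{\RD}{(\mathrm{RD}_{\xb})}
\newenvironment{proof}{\par\textit{Proof}. }{\hfill$\square$\par\medskip}

\begin{document}

\title{An elementary proof of the existence theorem for minimizers of the
robust sum of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

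\begin{abstract}
Dinh, Goberna and Volle proved that a linear perturbation of a proper, weakly
inf-locally compact robust sum of closed convex functions attains its infimum
whenever a certain closed cone, built from the conjugates of the data, is a
linear subspace. The optimal set is then a weakly compact convex set plus a
finite-dimensional subspace. Their proof rests on the duality theory of
Mackey-quasicontinuous functions. This note obtains the theorem, in every
locally convex Hausdorff space, from the Fenchel--Moreau formula and two
applications of the Weierstrass theorem. It also identifies the
finite-dimensional subspace and shows that the cone condition is necessary.
\end{abstract}

\noindent\textbf{Keywords} Robust sum $\cdot$ Existence of minimizers $\cdot$
Weak local compactness $\cdot$ Gauge $\cdot$ Inconsistent systems

\section{Introduction}

Let $X$ be a real locally convex Hausdorff space with dual $X^{\ast}$, and let
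$\mathcal{F}(I)$ consist of the nonempty finite subsets of a nonempty set $I$.
Dinh, Goberna and Volle \cite{DGV18} attached to any family of proper
functions $f_i:X\to\R\cup\{+\infty\}$, $i\in I$, its \textit{robust sum}
\[
f(x)=\sum\nolimits_{i\in I}^{R}f_i(x)
:=\sup_{J\in\mathcal{F}(I)}\sum_{j\in J}f_j(x),\quad\forall x\in X,
\]
which is the worst total cost when the finite set of costs to be paid is
unknown. For a given $\xb\in X^{\ast}$, they studied in \cite{DGV19} the
optimal sets of the problems
\[
\RP\qquad\inf\{f(x)-\langle\xb,x\rangle:x\in X\}
\]
and
\[
\RD\qquad\sup\Big\{-\sum_{j\in J}f_j^{\ast}(x_j^{\ast}):
J\in\mathcal{F}(I),\ x_j^{\ast}\in X^{\ast},\
\sum_{j\in J}x_j^{\ast}=\xb\Big\}.
\]

Our subject is the main result of that paper, the existence theorem
\cite[Theorem 3.1]{DGV19}. It assumes that the $f_i$ are closed and convex,
that $f$ is proper with weakly locally compact lower level sets, and that
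\begin{equation}\label{Q}
\ccone\co(D-\xb)\text{ is a linear subspace, where }
D:=\bigcup_{J\in\mathcal{F}(I)}\sum_{j\in J}\dom f_j^{\ast}.
\end{equation}
It concludes that the optimal set of $\RP$ is a nonempty weakly compact convex
set plus a finite-dimensional subspace.

The proof in \cite{DGV19} has three ingredients. The first is the equivalence
between weak inf-local compactness of $f$ and quasicontinuity of $f^{\ast}$ in
the Mackey topology (\cite{Joly}, \cite{Laurent}). The second is the
subdifferentiability theorem of Moussaoui and Volle \cite[Theorem III.3]{MV},
which supplies both the existence and the shape of the optimal set. The third
is a computation of $\ccone(\dom f^{\ast}-\xb)$ through the closed convex hull
of a value function. The first two are also the tools of the later work
\cite{DGLV} on primal attainment in convex infinite programming, a question
treated before in \cite{GLV}. (We quote \cite{Joly}, \cite{Laurent} and
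\cite{MV} as they are reported in \cite{DGV19} and \cite{DGLV}.)

The proof below needs none of these ingredients. We write the objective as a
supremum of affine functions and read off from this formula the gauge $p$ of
one level set. Condition \eqref{Q} makes $p$ positive outside a subspace $L$
along which the objective is constant. Weak local compactness provides a
linear map $U:X\to\R^n$, and this one map bounds the dimension of $L$, gives
a complement of $L$, and cuts out of the level set, inside that complement, a
compact ``sphere''. A positive lower bound for $p$ on the sphere reduces the
problem to minimization over a weakly compact set.

The ideas have classical sources. Splitting off the directions of constancy is
standard in $\R^n$ \cite[Section 27]{Rock}; in locally convex spaces it is
done with recession functions and quotients in \cite{Za20}. Shrinking the
points of a convex set to the boundary of a compact neighborhood goes back to
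the work of Klee \cite{Klee} and Dieudonn\'e \cite{Dieu} on locally compact
convex sets. Minimizing a gauge on a sphere is the textbook proof that the
norms of $\R^n$ are equivalent. Our contribution is to combine these ideas
through $p$ and $U$. As a result, no recession calculus, quotient space, or
theorem on locally compact sets is required, not even Riesz's theorem.

Section 2 fixes the notation and restates the data in terms of affine
functions. Section 3 proves the existence theorem and a converse. The last two
sections are complements, not used in that proof. Section 4 records short
proofs, by standard arguments, of the other two theorems established in
\cite{DGV19}, and Section 5 recovers the application to inconsistent systems.

\section{Preliminaries}

For $\emptyset\neq A\subset X^{\ast}$, the set $\ccone\co A$ is the smallest
$w^{\ast}$-closed convex cone containing $A$, and
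\begin{align*}
A^{-}&:=\{x\in X:\langle a^{\ast},x\rangle\leq0,\ \forall a^{\ast}\in A\},\\
A^{\perp}&:=\{x\in X:\langle a^{\ast},x\rangle=0,\ \forall a^{\ast}\in A\}.
\end{align*}
The Euclidean norm of $\R^n$ is $\|\cdot\|$. For an extended real-valued
function $h$ on $X$, the symbols $\dom h$, $\epi h$, $\partial h$ and
$[h\leq r]$ stand for its domain, epigraph, subdifferential and lower level
sets, and $h^{\ast}(x^{\ast}):=\sup_{x\in X}\{\langle x^{\ast},x\rangle-h(x)\}$.
We write $h\in\Gamma(X)$ when $h$ is proper, convex and lower semicontinuous
(lsc). The function $h$ is \textit{weakly inf-locally compact} if, for every
$r\in\R$, each point of $[h\leq r]$ has a compact neighborhood in $[h\leq r]$
for the relative weak topology. The optimal set of a problem $(\mathrm{P})$ is
$\sol(\mathrm{P})$.

The existence proof uses two classical theorems.

\begin{itemize}
\item \textit{Fenchel--Moreau} \cite[Theorem 2.3.3]{Za02}. If $h\in\Gamma(X)$,
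then $h^{\ast}$ is proper and
$h(x)=\sup\{\langle x^{\ast},x\rangle-h^{\ast}(x^{\ast}):
x^{\ast}\in\dom h^{\ast}\}$ for all $x\in X$.

\item \textit{Weierstrass}. The minimizers of an lsc function on a nonempty
compact space form a nonempty compact set.
\end{itemize}

\begin{lemma}\label{affine}
Let $(f_i)_{i\in I}\subset\Gamma(X)$. There is a nonempty family
$(a_t^{\ast},b_t)_{t\in T}$ in $X^{\ast}\times\R$ with
$\{a_t^{\ast}:t\in T\}=D-\xb$ such that
\begin{equation}\label{rep}
f(x)-\langle\xb,x\rangle=\sup_{t\in T}\{\langle a_t^{\ast},x\rangle-b_t\},
\quad\forall x\in X.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the set of all $t=(J,(x_j^{\ast})_{j\in J})$ with
$J\in\mathcal{F}(I)$ and $x_j^{\ast}\in\dom f_j^{\ast}$, and put
\begin{equation}\label{ab}
a_t^{\ast}:=\sum_{j\in J}x_j^{\ast}-\xb,\qquad
b_t:=\sum_{j\in J}f_j^{\ast}(x_j^{\ast}).
\end{equation}
To get \eqref{rep}, add the Fenchel--Moreau formulas of the $f_j$, $j\in J$,
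subtract $\langle\xb,x\rangle$, and take the supremum over $J$.
\end{proof}

\begin{lemma}\label{polar}
If $\emptyset\neq A\subset X^{\ast}$ and $\ccone\co A$ is a linear subspace,
then $A^{-}=A^{\perp}$.
\end{lemma}

\begin{proof}
For $x\in A^{-}$, the $w^{\ast}$-continuous linear form
$\langle\cdot,x\rangle$ is nonpositive on the subspace $\ccone\co A$, so it
vanishes there.
\end{proof}

\section{Minimizers of the robust sum: existence and structure}

All the work is done in the following lemma.

\begin{lemma}\label{key}
Let $g=\sup_{t\in T}\{\langle a_t^{\ast},\cdot\rangle-b_t\}$ for a nonempty
family $(a_t^{\ast},b_t)_{t\in T}$ in $X^{\ast}\times\R$, and let
$A:=\{a_t^{\ast}:t\in T\}$. Suppose that $A^{-}=A^{\perp}$ and that some
$x_0\in\dom g$ has a compact neighborhood in $[g\leq g(x_0)+1]$ for the
relative weak topology. Then $L:=A^{\perp}$ has finite dimension and
$\argmin g=M+L$ for some nonempty weakly compact convex set $M$.
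\end{lemma}

\begin{proof}
All topological terms refer to the weak topology. Replacing $g$ by
$g(x_0+\cdot)-g(x_0)-1$ changes only the $b_t$, so we may suppose that $x_0=0$
and $g(0)=-1$. Then $b_t\geq1$ for all $t$, and
\[
C:=[g\leq0]=[p\leq1],\qquad\text{where}\quad
p(x):=\sup_{t\in T}\frac{\langle a_t^{\ast},x\rangle}{b_t}.
\]
Both $g$ and $p$ are convex and lsc, and $p$ is positively homogeneous.
Moreover $p>0$ outside $L$, because $[p\leq0]=A^{-}=L$.

\textit{Step 1: a complement of $L$.} Every weak neighborhood of $0$ contains
a set $\{x:\|Ux\|\leq1\}$ with $U:X\to\R^n$ linear and continuous. Hence we
can choose $U$ so that the closed set
\[
B:=\{x\in C:\|Ux\|\leq1\}
\]
is compact. The subspace $L\cap\ker U$ lies in $B$, and a compact set contains
no line. So $U$ is injective on $L$, and $\dim L\leq n$. Consider the closed
subspace
\[
Y:=\{x\in X:Ux\text{ is orthogonal to }U(L)\}.
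\]
Given $x\in X$, choose $l\in L$ such that $Ul$ is the orthogonal projection of
$Ux$ onto $U(L)$. Then $x-l\in Y$, and so $X=Y+L$.

\textit{Step 2: the set $K:=C\cap Y$ is compact.} The set
$S:=\{x\in K:\|Ux\|=1\}$ is closed in $B$, hence compact. It does not meet
$L$, since $Ux$ is orthogonal to itself when $x\in Y\cap L$. By the
Weierstrass theorem there is $\delta\in\left]0,1\right]$ with $p\geq\delta$ on
$S$ (take $\delta=1$ if $S=\emptyset$). Now $K$ is convex and contains $0$. If
$x\in K$ and $\|Ux\|\geq1$, we therefore have $x/\|Ux\|\in S$, whence
\[
\delta\|Ux\|\leq p(x)\leq1.
\]
The bound $\delta\|Ux\|\leq1$ also holds when $\|Ux\|<1$. Thus
$\delta K\subset B$, and the closed set $K$ is compact.

\textit{Step 3: conclusion.} By the Weierstrass theorem and convexity, the
minimizers of $g$ on $K$ form a nonempty compact convex set $M$. We have
$g(x+l)=g(x)$ for $x\in X$ and $l\in L$, so $X=Y+L$ gives $C=K+L$. Since
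$g>g(0)$ outside $C$, it follows that $\argmin g=M+L$.
\end{proof}

We can now prove \cite[Theorem 3.1]{DGV19}, with the subspace made explicit.

\begin{theorem}[Existence and structure of optimal solutions]\label{main}
Let $(f_i)_{i\in I}\subset\Gamma(X)$ have a proper, weakly inf-locally compact
robust sum $f$, and let $\xb\in X^{\ast}$ satisfy \eqref{Q}. Then the subspace
$(D-\xb)^{\perp}$ has finite dimension, and there is a nonempty weakly compact
convex set $M\subset X$ such that
\[
\sol\RP=M+(D-\xb)^{\perp}.
\]
In particular, $\RP$ is solvable.
\end{theorem}

\begin{proof}
By Lemmas \ref{affine} and \ref{polar}, the function
$g:=f-\langle\xb,\cdot\rangle$ has the form required in Lemma \ref{key}, with
$A=D-\xb$ and $A^{-}=A^{\perp}$. Take $x_0\in\dom f$. The set
\[
V:=\{x\in X:g(x)\leq g(x_0)+1,\ \langle\xb,x-x_0\rangle\leq1\}
\]
is weakly closed, is a weak neighborhood of $x_0$ in $[g\leq g(x_0)+1]$, and
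lies in $[f\leq f(x_0)+2]$. In the latter level set $x_0$ has a weakly compact
neighborhood $N$. Then $N\cap V$ is a weakly compact neighborhood of $x_0$ in
$[g\leq g(x_0)+1]$, and Lemma \ref{key} applies.
\end{proof}

\begin{remark}
When $I$ is a singleton, $D=\dom f^{\ast}$ and Theorem \ref{main} is the form
of the Moussaoui--Volle theorem quoted as \cite[Lemma 3.1]{DGV19}. So that
criterion has been proved along the way. Note also that local compactness was
used at only one point of one level set.
\end{remark}

Condition \eqref{Q} cannot be weakened without losing the conclusion.

\begin{proposition}[Necessity of the cone condition]
Let $(f_i)_{i\in I}\subset\Gamma(X)$ have a proper robust sum. If
$\sol\RP=M+Z$, with $M$ nonempty and weakly compact and $Z$ a linear subspace,
then \eqref{Q} holds.
\end{proposition}

\begin{proof}
Put $A:=D-\xb$. By \eqref{rep}, each $a_t^{\ast}$ is bounded above on $M+Z$ by
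$b_t+\inf\RP<+\infty$. It therefore vanishes on $Z$ and is bounded on $M+Z$.
Let $d\in A^{-}$ and $x\in M$. By \eqref{rep} again, the half-line $x+\R_+d$
consists of optimal solutions. Each $a_t^{\ast}$ is thus bounded on it, which
means that $d\in A^{\perp}$. So $A^{-}$ is a subspace. Its negative polar is
then a subspace too, and equals $\ccone\co A$ by the bipolar theorem.
\end{proof}

\section{Relations between the primal and the dual problem}

We claim no novelty for the two arguments of this section. The first gives
\cite[Theorem 4.1]{DGV19}, through a decomposition of the duality gap which
already appears in \cite[Section 4]{DGV18}.

\begin{theorem}[Primal-dual optimal pairs]
Let the $f_i$ be proper, let $x\in\dom f$, and let
$(J,(x_j^{\ast})_{j\in J})$ be feasible for $\RD$. The following conditions
are equivalent:\newline
$(i)$ $x$ solves $\RP$, $(J,(x_j^{\ast})_{j\in J})$ solves $\RD$, and the two
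optimal values agree.\newline
$(ii)$ $\sum_{j\in J}f_j(x)=f(x)$, and $x_j^{\ast}\in\partial f_j(x)$ for each
$j\in J$.
\end{theorem}

\begin{proof}
The numbers $f_j(x)$ are finite, and the primal objective minus the dual
objective equals
\[
\Big[f(x)-\sum_{j\in J}f_j(x)\Big]
+\sum_{j\in J}\big[f_j(x)+f_j^{\ast}(x_j^{\ast})
-\langle x_j^{\ast},x\rangle\big].
\]
Every bracket is nonnegative. As this holds for all such pairs, we have
\begin{equation}\label{weak}
\sup\RD\leq\inf\RP.
\end{equation}
Hence $(i)$ holds exactly when the difference is zero, that is, when every
bracket vanishes. This is $(ii)$.
\end{proof}

The remaining conditions in \cite[Theorem 4.1]{DGV19} are $(ii)$ rewritten
with inverse multifunctions, using $(\partial f_j)^{-1}=\partial f_j^{\ast}$
when $f_j\in\Gamma(X)$.

Next let $(f_i)_{i\in I}\subset\Gamma(X)$ and, with the notation \eqref{ab},
put
\[
\varphi(x^{\ast}):=\inf\{b_t:t\in T,\ a_t^{\ast}=x^{\ast}\},
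\quad\forall x^{\ast}\in X^{\ast}.
\]
Then $\dom\varphi=D-\xb$ and $\sup\RD=-\varphi(0)$. We give $X^{\ast}$ the
Mackey topology, whose continuous linear forms are given by the elements of
$X$. In \cite[Theorem 3.2]{DGV19}, $\varphi$ is assumed to be convex and
\textit{quasicontinuous}. This means that $E:=\aff\dom\varphi$ is closed and
of finite codimension, and that $\dom\varphi$ has a nonempty interior in $E$,
on which $\varphi|_E$ is continuous.

\begin{theorem}[Primal attainment without duality gap]
Let $(f_i)_{i\in I}\subset\Gamma(X)$. If $\varphi$ is convex and
quasicontinuous and \eqref{Q} holds, then $\min\RP=\sup\RD$.
\end{theorem}

\begin{proof}
By \eqref{weak}, it suffices to find $x$ with
$f(x)-\langle\xb,x\rangle\leq-\varphi(0)$, so we may suppose that
$\varphi(0)>-\infty$. Put $A:=\dom\varphi$; then $A^{-}=A^{\perp}$ by Lemma
\ref{polar}. If $0\notin E$, strict separation would give an element of
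$A^{-}\setminus A^{\perp}$. So $E$ is a subspace.

In $E\times\R$, the convex set $\epi\varphi$ has nonempty interior and does
not meet $\{0\}\times\left]-\infty,\varphi(0)\right[$. Separating the two sets
and extending the separating form by the Hahn--Banach theorem, we find
$x\in X$ and $s\in\R$, with $\langle\cdot,x\rangle|_E$ and $s$ not both zero,
such that
\[
\langle x^{\ast},x\rangle-sr\leq-s\rho,
\quad\forall(x^{\ast},r)\in\epi\varphi,\ \forall\rho<\varphi(0).
\]
Letting $r\to+\infty$ gives $s\geq0$. If $s=0$, then $x\in A^{-}=A^{\perp}$,
so $\langle\cdot,x\rangle$ vanishes on $E$, which is excluded. We may thus
take $s=1$. Since $(a_t^{\ast},b_t)\in\epi\varphi$ for all $t$, formula
\eqref{rep} yields $f(x)-\langle\xb,x\rangle\leq-\varphi(0)$.
\end{proof}

\section{Best approximate solutions of inconsistent systems}

Let $(f_i)_{i\in I}\subset\Gamma(X)$ be such that the system
$\{f_i(x)\leq0,\ i\in I\}$ has no solution. Its best $\ell_\infty$-approximate
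solutions are the minimizers of $f_0:=\sup_{i\in I}f_i$, and its best
$\ell_1$-approximate solutions are those of $\sum_{i\in I}f_i^{+}$, where
$f_i^{+}:=\max\{f_i,0\}$. The descriptions of these two sets in
\cite[Propositions 6.1 and 6.2]{DGV19} now have a common proof.

\begin{proposition}[Structure of the sets of best approximate solutions]
Let $(g,A)$ be either $\big(f_0,\bigcup_{i\in I}\dom f_i^{\ast}\big)$ or
$\big(\sum_{i\in I}f_i^{+},D\big)$. Suppose that $g$ is proper and weakly
inf-locally compact and that $\ccone\co A$ is a linear subspace. Then
$A^{\perp}$ has finite dimension and $\argmin g=M+A^{\perp}$ for some nonempty
weakly compact convex set $M$.
\end{proposition}

\begin{proof}
At each $x$ some $f_i(x)$ is positive, so the supremum defining $f(x)$ may be
restricted to sums of positive terms. Hence $\sum_{i\in I}f_i^{+}=f$. In both
cases $g$ is a supremum of continuous affine functions whose set of slopes is
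$A$: in the first by the Fenchel--Moreau formula, and in the second by Lemma
\ref{affine} with $\xb=0$. Lemmas \ref{polar} and \ref{key} give the result.
\end{proof}

\end{document}
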